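# A short convergence proof for adaptively relaxed CQ algorithms for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Zhou and Wang's strong convergence theorem for the viscosity form of the adaptively relaxed CQ algorithm. The setting is theirs: a consistent split feasibility problem in real Hilbert spaces, whose constraints are level sets of subdifferentiable convex functions with subdifferentials bounded on bounded sets. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. It also weakens the conditions on the parameters. Their weak convergence and hybrid projection theorems follow, under the original conditions, from the same basic estimate. One of the hybrid algorithms needs a correction, as we show by an example.

**MSC:** 47J25; 47J20; 90C25

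**Keywords:** split feasibility problem; relaxed CQ algorithm; adaptive step size; viscosity approximation; convergence

## 1 Introduction

The split feasibility problem (SFP) goes back to Censor and Elfving [1]. Given real Hilbert spaces $H_1,H_2$, closed convex sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, it asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Byrne's CQ algorithm [2] applies gradient projection to $\frac12\|(I-P_Q)Ax\|^2$ over $C$. Yang [3] replaced $C$ and $Q$ by half-spaces $C_n\supset C$ and $Q_n\supset Q$, and López *et al.* [4] found a step size that does not involve $\|A\|$. With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, Zhou and Wang [5] modified that step size to

$$\tau_n=\frac{\rho_nf_n(x_n)}{(\|\nabla f_n(x_n)\|+\sigma_n)^2},\qquad 0<\rho_n<4,\quad 0<\sigma_n<1.\tag{1.2}$$

The most substantial result of [5] concerns the following viscosity iteration, in the sense of Halpern [6] and Moudafi [7], where $g$ is a contraction:

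$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_{C_n}\big[\alpha_ng(x_n)+(1-\alpha_n)(x_n-\tau_n\nabla f_n(x_n))\big].\tag{1.3}$$

Under the standing assumptions recalled in Section 3, Theorems 3.10 and 3.12 of [5] state that $x_n$ converges strongly to the point $x^*=P_\Gamma g(x^*)$, provided that

$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\liminf_n\rho_n(4-\rho_n)>0,\quad\limsup_n\beta_n<1.\tag{1.4}$$

The difficulty is that $\|x_n-x^*\|$ need not decrease. The proofs we know for results of this type first show that $\{x_n\}$ is bounded, and then take one of four routes.

1. The proof in [5] treats an eventually decreasing $\|x_n-x^*\|$ by Xu's lemma [8], and the opposite case by Maingé's auxiliary indices [9].
2. The lemmas of Saejung and Yotkaew [10] and of He and Yang [11] package this case analysis; see [12] for an application to relaxed CQ methods. In $\mathbb R^N$, Barros *et al.* [13] use a related lemma based on upward crossings.
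3. Yamada and Ogura [14] and Cegielski and Zalas [15] use the fact that a residual above a fixed threshold outweighs a vanishing perturbation; see also [16]. They obtain $\operatorname{dist}(x_n,\Gamma)\to0$ from a regularity hypothesis that is not assumed here.
4. The shortest route, and the closest to ours, is one we recall from Yao *et al.* [17], Wang and Xu [18] and Wang [19]. It puts the residual, divided by $\alpha_n$, into the error term of Xu's lemma. The upper limit of that term is then shown to be finite, and next to be nonpositive.

The aim of this paper is a proof with fewer steps. As in routes 3 and 4, we weigh the residual against the perturbation. The difference is that we expand the projection inequality at the *projected point* and keep a negative quadratic term. The error term is then a concave quadratic function of that point. It is therefore bounded above, and it is positive only inside a fixed ball, whatever the iterates do. No bound on $\{x_n\}$ is needed, and one weak limit and one product finish the proof. The argument uses only

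$$\frac{\alpha_n}{\rho_n(4-\rho_n)}\to0,\qquad\sum_n\alpha_n(1-\beta_n)=\infty,\tag{1.5}$$

which is weaker than (1.4).

Section 2 lists the textbook facts we use. Section 3 proves one basic proposition and deduces the weak, hybrid and viscosity theorems, in the order of [5]. **The main result is Theorem 3.7, and its proof depends only on Section 2 and Proposition 3.1.** Section 4 gives two examples, one of which shows that Theorem 3.8 of [5] is false as printed. Section 5 contains closing remarks.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. Every bounded sequence in a Hilbert space has one, and every weakly convergent sequence is bounded. We use the convexity of $\|\cdot\|^2$ and the identity

$$2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2.\tag{2.1}$$

**Proposition 2.1** (see [20]) *Let $K$ be a nonempty closed convex subset of a real Hilbert space. The metric projection $P_K$ is nonexpansive, and $P_Kx$ is the unique point of $K$ such that*

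$$\langle x-P_Kx,P_Kx-z\rangle\ge0\quad\text{for all }z\in K.\tag{2.2}$$

Finally, a convex function $h$ that is subdifferentiable everywhere is weakly lower semicontinuous. Indeed, if $x_n\rightharpoonup x$ and $\xi\in\partial h(x)$, then $h(x_n)\ge h(x)+\langle\xi,x_n-x\rangle\to h(x)$.

## 3 Main results

The standing assumptions are those of [5]. We have

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\},\qquad\Gamma\ne\emptyset,$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable, and $\partial c$, $\partial q$ are bounded on bounded sets. In particular, $\Gamma$ is closed and convex.

Given $x_n$, choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and let

$$C_n=\{x:c(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad Q_n=\{y:q(Ax_n)\le\langle\eta_n,Ax_n-y\rangle\}.$$

The subgradient inequality gives $C\subset C_n$ and $Q\subset Q_n$. With $\nabla f_n(x)=A^*(I-P_{Q_n})Ax$ and $\tau_n$ as in (1.2), put

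$$w_n=x_n-\tau_n\nabla f_n(x_n),\qquad e_n=\frac{f_n(x_n)}{\|\nabla f_n(x_n)\|+\sigma_n},\qquad\theta_n=\rho_n(4-\rho_n)\in(0,4].$$

(The algorithms in [5] are displayed with $\nabla f$ in place of $\nabla f_n$. We use $\nabla f_n$, as the proofs there do.)

Each algorithm below selects a point $u_n\in C_n$. Its residual is

$$D_n=\theta_ne_n^2+\|u_n-w_n\|^2.$$

The next proposition collects the usual estimates for relaxed CQ steps (compare [3–5]), in a form that does not depend on how $x_n$ and $u_n$ are generated.

**Proposition 3.1** *Let $x_n\in H_1$ and $u_n\in C_n$ be arbitrary.*

(i) *For every $z\in\Gamma$,*

$$2\langle w_n-u_n,u_n-z\rangle\le\|x_n-z\|^2-\|u_n-z\|^2-D_n.\tag{3.1}$$

(ii) *If $D_n/\theta_n\to0$ along an infinite set $J$ of indices, then $\{x_n\}_{n\in J}$ and $\{u_n\}_{n\in J}$ have the same weak cluster points, and these lie in $\Gamma$.*

*Proof* Let $d_n=\|(I-P_{Q_n})Ax_n\|$. By (1.2), $\tau_nf_n(x_n)=\rho_ne_n^2$ and $\|w_n-x_n\|\le\rho_ne_n$.

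(i) Since $Az\in Q_n$, (2.2) gives

$$\langle\nabla f_n(x_n),x_n-z\rangle=\langle(I-P_{Q_n})Ax_n,Ax_n-Az\rangle\ge d_n^2=2f_n(x_n).\tag{3.2}$$

Hence $\|w_n-z\|^2\le\|x_n-z\|^2-4\rho_ne_n^2+\rho_n^2e_n^2=\|x_n-z\|^2-\theta_ne_n^2$. Now apply (2.1) to $w_n,u_n,z$.

(ii) Along $J$ we have $e_n\to0$ and $u_n-w_n\to0$, so $u_n-x_n\to0$. Also $d_n\to0$, because $d_n^2\le2e_n(\|A\|d_n+1)$. Along a subsequence with $x_n\rightharpoonup z$, the subgradients $\xi_n,\eta_n$ are bounded. As $u_n\in C_n$ and $P_{Q_n}Ax_n\in Q_n$,

$$c(x_n)\le\|\xi_n\|\,\|x_n-u_n\|\to0,\qquad q(Ax_n)\le\|\eta_n\|\,d_n\to0.$$

Weak lower semicontinuity gives $c(z)\le0$ and $q(Az)\le0$. □

We begin with the weakly convergent method. It contains Algorithms 3.1 and 3.3 of [5].

**Algorithm 3.2** Take $x_1\in H_1$ and $\beta_n\in[0,1)$. Compute

$$u_n=P_{C_n}w_n,\qquad y_n=\beta_nx_n+(1-\beta_n)u_n,\tag{3.3}$$

and set $x_{n+1}=y_n$.

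For this choice of $u_n$, the left side of (3.1) is nonnegative by (2.2). By convexity, (3.3) therefore implies

$$\|y_n-z\|^2\le\|x_n-z\|^2-(1-\beta_n)D_n\quad\text{for all }z\in\Gamma.\tag{3.4}$$

**Theorem 3.3** *Suppose that $\liminf_n\theta_n>0$ and $\limsup_n\beta_n<1$. Then the iterates of Algorithm 3.2 converge weakly to a point $\hat x\in\Gamma$, and $P_\Gamma x_n\to\hat x$.*

*Proof* By (3.4), $\|x_n-z\|$ is nonincreasing for each $z\in\Gamma$, and $D_n\to0$. So $\{x_n\}$ is bounded, and its weak cluster points lie in $\Gamma$ by Proposition 3.1(ii). Let $\hat x$ be any of them, and put $\ell=\lim_n\|x_n-\hat x\|^2$ and $p_n=P_\Gamma x_n$. For $m\ge n$, monotonicity and (2.1), (2.2) give

$$\|x_m-p_n\|^2\le\|x_n-p_n\|^2\le\|x_n-\hat x\|^2-\|p_n-\hat x\|^2.$$

Along a subsequence with $x_m\rightharpoonup\hat x$, the left side tends to $\ell+\|p_n-\hat x\|^2$. Thus $2\|p_n-\hat x\|^2\le\|x_n-\hat x\|^2-\ell\to0$. Every weak cluster point therefore equals $\lim_np_n$. □

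Next comes the hybrid projection method.

**Algorithm 3.4** Take $x_1\in H_1$ and $\beta_n\in[0,1)$. Compute $u_n,y_n$ by (3.3), choose $E_n\in[0,(1-\beta_n)D_n]$, and set

$$Y_n=\{z:\|y_n-z\|^2\le\|x_n-z\|^2-E_n\},\qquad Z_n=\{z:\langle x_1-x_n,z-x_n\rangle\le0\},$$

$$x_{n+1}=P_{Y_n\cap Z_n}x_1.$$

The choice $\beta_n=0$, $E_n=\theta_ne_n^2$ is Algorithm 3.5 of [5]. The choice $E_n=(1-\beta_n)D_n$ is Algorithm 3.7 of [5] with a missing factor $1-\beta_n$ restored; see Example 4.1.

**Theorem 3.5** *Suppose that $\liminf_n\theta_n>0$ and $\limsup_n\beta_n<1$. Then Algorithm 3.4 is well defined, and its iterates converge strongly to $p=P_\Gamma x_1$.*

*Proof* Both $Y_n$ and $Z_n$ are defined by affine inequalities, and $\Gamma\subset Y_n$ by (3.4). We have $Z_1=H_1$. If $\Gamma\subset Z_n$, then $x_{n+1}$ exists, and $\Gamma\subset Y_n\cap Z_n\subset Z_{n+1}$ by (2.2). So $\Gamma\subset Z_n$ for all $n$.

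By (2.1), every $z\in Z_n$ satisfies $\|x_n-x_1\|^2+\|z-x_n\|^2\le\|z-x_1\|^2$. Taking $z=p$ shows that $\{x_n\}$ is bounded. Taking $z=x_{n+1}$ and summing shows that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in Y_n$, we get $y_n-x_n\to0$, and then $D_n\to0$ by (3.4). By Proposition 3.1(ii), all weak cluster points of $\{x_n\}$ lie in $\Gamma$.

Finally, $p\in Z_n$ means that $\|x_n-p\|^2\le\langle x_1-p,x_n-p\rangle$. By (2.2), the right side has upper limit at most $0$. □

The last two proofs are condensed forms of the classical Fejér and Haugazeau arguments [21, 22], and we claim no new idea in them.

We now come to the viscosity method (1.3). It contains Algorithms 3.9 and 3.11 of [5].

**Algorithm 3.6** Let $g:H_1\to H_1$ be a contraction with coefficient $\delta\in(0,1)$. Take $x_1\in H_1$, $\alpha_n\in(0,1)$ and $\beta_n\in[0,1)$, and compute

$$u_n=P_{C_n}\big(\alpha_ng(x_n)+(1-\alpha_n)w_n\big),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)u_n.$$

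By Banach's principle, $P_\Gamma g$ has a unique fixed point $x^*$. By (2.2), it is the unique point of $\Gamma$ with

$$\langle g(x^*)-x^*,z-x^*\rangle\le0\quad\text{for all }z\in\Gamma.\tag{VI}$$

**Theorem 3.7** *Suppose that $\alpha_n/\theta_n\to0$ and $\sum_n\alpha_n(1-\beta_n)=\infty$. Then the iterates of Algorithm 3.6 converge strongly to $x^*$. In particular, this holds under (1.4).*

*Proof* Put $\gamma=1-\delta$, $v=g(x^*)-x^*$, $s_n=\|x_n-x^*\|^2$, $r_n=\|u_n-x^*\|^2$ and

$$\psi_n=2\langle v,u_n-x^*\rangle-\gamma r_n.$$

Completing the square shows that $\psi_n\le\|v\|^2/\gamma$.

We have $g(x_n)-u_n=(g(x_n)-g(x^*))+v-(u_n-x^*)$ and $2\langle g(x_n)-g(x^*),u_n-x^*\rangle\le\delta(s_n+r_n)$. Since $x^*\in C_n$, (2.2) and (3.1) therefore give

$$\begin{aligned}0&\le2(1-\alpha_n)\langle w_n-u_n,u_n-x^*\rangle+2\alpha_n\langle g(x_n)-u_n,u_n-x^*\rangle\\&\le(1-\alpha_n)(s_n-r_n-D_n)+\alpha_n(\delta s_n-r_n+\psi_n),\end{aligned}$$

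that is,

$$r_n\le(1-\gamma\alpha_n)s_n+\alpha_n\psi_n-(1-\alpha_n)D_n.\tag{3.5}$$

Fix $\varepsilon>0$, and let $J$ be the set of all $n$ with $\alpha_n\psi_n-(1-\alpha_n)D_n>\gamma\alpha_n\varepsilon$. For $n\in J$,

$$\gamma\|u_n-x^*\|^2+\gamma\varepsilon<2\langle v,u_n-x^*\rangle\qquad\text{and}\qquad(1-\alpha_n)D_n\le\alpha_n\|v\|^2/\gamma.\tag{3.6}$$

Suppose that $J$ is infinite. The first inequality makes $\{u_n\}_{n\in J}$ bounded, so it has a weak cluster point $z$, and $2\langle v,z-x^*\rangle\ge\gamma\varepsilon$. The second gives $D_n/\theta_n\to0$ along $J$, since $\alpha_n/\theta_n\to0$ and hence $\alpha_n\to0$. Thus $z\in\Gamma$ by Proposition 3.1(ii), which contradicts (VI).

So there is an $N$ with $n\notin J$ for all $n\ge N$. Put $t_n=\gamma\alpha_n(1-\beta_n)\in(0,1)$. For $n\ge N$, (3.5) and $s_{n+1}\le\beta_ns_n+(1-\beta_n)r_n$ yield

$$s_{n+1}-\varepsilon\le(1-t_n)(s_n-\varepsilon)\le\dots\le(s_N-\varepsilon)\prod_{k=N}^n(1-t_k).$$

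The product tends to $0$ because $\sum_kt_k=\infty$. Hence $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$. □

**Remark 3.8** The stopping rule of [5] for Algorithms 3.2 and 3.4 also follows from (3.4). In either algorithm, $x_{n+1}=x_n$ forces $y_n=x_n$, so $D_n=0$. Then $Ax_n\in Q_n$ and $x_n=w_n=u_n\in C_n$. By the definitions of $C_n$ and $Q_n$, this means that $x_n\in\Gamma$.

**Remark 3.9** All three theorems remain true if $\sigma_n=0$ is allowed, which gives the step size of [4]. By (3.2), $\nabla f_n(x_n)=0$ forces $f_n(x_n)=0$. Setting $\tau_n=e_n=0$ at such indices leaves every estimate intact.

## 4 Examples

In both examples, $H_1=H_2=\mathbb R$, $A=I$, $c(x)=x-2$, $q(y)=y$, $\sigma_n=\frac12$ and $x_1=1$. Then $C_n=(-\infty,2]$ and $Q_n=\Gamma=(-\infty,0]$. Whenever $x_n=1$, we have $e_n=\frac13$ and $w_n=1-\frac29\rho_n$.

**Example 4.1** *Theorem 3.8 of [5] is false as printed.* In our notation, formula (3.40) of [5] defines $Y_n$ with

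$$E_n=\theta_ne_n^2+(1-\beta_n)\|u_n-w_n\|^2.$$

Take $\rho_n=2$ and $\beta_n=\frac12$. Then $u_1=w_1=\frac59$, $y_1=\frac79$ and $E_1=\frac49$. So $Y_1=(-\infty,-\frac19]$, which does not contain $\Gamma$, and $x_2=-\frac19$. Next, $Y_2=\mathbb R$ and $Z_2=(-\infty,-\frac19]$, and the sequence stays at $-\frac19$. But $P_\Gamma x_1=0$. Multiplying the first term of $E_n$ by $1-\beta_n$ repairs the statement, by Theorem 3.5.

**Example 4.2** *In Theorem 3.7, the condition $\alpha_n/\theta_n\to0$ cannot be replaced by $\alpha_n\to0$ together with boundedness of $\alpha_n/\theta_n$.* Take $g\equiv2$, $\beta_n=0$, $\alpha_n=\frac1{n+2}$ and $\rho_n=\frac9{2(n+1)}$. Then $\sum_n\alpha_n=\infty$ and $\alpha_n/\theta_n\to\frac1{18}$. If $x_n=1$, then $w_n=\frac n{n+1}$ and

$$x_{n+1}=\frac2{n+2}+\frac n{n+2}=1.$$

Thus the sequence is constant and lies outside $\Gamma$.

## 5 Concluding remarks

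Theorem 3.7 contains Theorems 3.10 and 3.12 of [5], and Theorem 3.3 gives Theorems 3.2 and 3.4 of [5]. Theorem 3.5 contains Theorem 3.6 of [5] and the corrected form of Theorem 3.8 there.

The simplification comes from (3.5) and (3.6). Compared with [5], the proof drops the induction for boundedness, the two cases, Maingé's indices and Xu's lemma. Compared with the shortest route we know, route 4 of the Introduction, it drops three things:

- the induction for boundedness;
- the proof that the upper limit of the error term is finite, with the choice of a subsequence attaining it;
- Xu's lemma, of which only the one-line product estimate remains.

No lemma is added in their place. Proposition 3.1 consists of the descent and feasibility estimates that each of these routes also needs.
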